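\documentclass[11pt]{amsart}
\usepackage{mathrsfs,amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\MinCost}{MinCost}
\DeclareMathOperator{\MinStr}{MinStr}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\sA}{\mathbb A}
\newcommand{\sB}{\mathbb B}
\newcommand{\sX}{\mathbb X}
\newcommand{\gG}{\mathscr G}
\newcommand{\cR}{\mathscr R}
\newcommand{\cO}{\mathscr O}
\newcommand{\Z}{\mathbb Z}

\title[Perfect graphs and minimum-cost CSPs]{Perfect graphs and minimum-cost CSPs\\ over $\omega$-categorical structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

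\begin{document}

\begin{abstract}
We develop a method for lifting hardness from the orbits of an $\omega$-categorical structure to the structure itself, and apply it to minimum-cost constraint satisfaction problems, in which the input puts arbitrary integer weights on the orbits of designated tuples. For every $\omega$-categorical template in a finite signature, precisely one of two cases occurs. In the first, the solutions of any instance correspond to the maximal cliques of a perfect graph, their convex hull has a semidefinite description of linear size, and optimization reduces in polynomial time to an ordinary CSP. In the second, the problem is NP-hard and has no semidefinite descriptions of polynomial size. For all first-order reducts of finitely bounded homogeneous structures without algebraicity, we deduce a P/NP-complete dichotomy for finding a cheapest injective solution when all local isomorphism types may be weighted.
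\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Minimum-cost constraint satisfaction}
For a relational structure $\sA$, the problem $\CSP(\sA)$ asks whether a given finite structure $\sX$ has a homomorphism to $\sA$. In the minimum-cost version, the input also specifies a price for each variable and each value, and one looks for a cheapest homomorphism. Minimum cut and minimum vertex cover are of this form. The complexity of these problems was determined for finite graphs by Gutin, Hell, Rafiey, and Yeo~\cite{GHRY}, and for all finite structures by Takhanov~\cite{Takhanov}. Both results belong to the theory of valued CSPs, whose finite-domain classification is now complete~\cite{TZ,KKR,Bulatov,Zhuk}.

\subsection{Infinite templates}\label{subsect:infinite}
If the object sought is a linear order, a tournament, or a graph on the set of variables, then the template is infinite, and prices are attached to the way in which variables relate to each other. We use the following setting. A \emph{template} is a triple $(\sA,\gG,D)$, where $\sA$ is a countable structure in a finite relational signature, $\gG$ is an oligomorphic group of automorphisms of $\sA$, and $D$ is one of the relations of $\sA$. Such a group exists precisely if $\sA$ is $\omega$-categorical. The $\gG$-orbits contained in $D$ are the \emph{colours}. The \emph{cells} of an instance $\sX$ are the tuples in $D^{\sX}$. A solution $h\colon\sX\to\sA$ has a \emph{colouring}, namely the set of all pairs $(e,c)$ where $e$ is a cell and $c$ is the orbit of $h(e)$.

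The input of $\MinCost(\sA,\gG,D)$ is an instance $\sX$, an integer weight for every pair of a cell and a colour, and a threshold. The question is whether some solution has a colouring whose total weight is at most the threshold.

For finite $\sA$, trivial $\gG$, and $D=A$, this is Takhanov's problem. For the automorphism group of $(\mathbb Q;<)$ and the relation $\neq$, it is the linear ordering problem with side constraints. Over the random graph and the random tournament, one obtains weighted versions of the problems classified in~\cite{BP,MP}.

Bodirsky and Pinsker conjectured that the CSP of every first-order reduct of a finitely bounded homogeneous structure is in P or NP-complete (see~\cite{BPP}). Bodirsky, Semani\v{s}inov\'a, and Lutz~\cite{BSL} began the study of valued CSPs with an oligomorphic group, and formulated a corresponding conjecture. The group $\Aut(\mathbb Q;<)$ was treated completely, for arbitrary cost functions, by Bodirsky, Bonnet, and Semani\v{s}inov\'a~\cite{BBS}.

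\subsection{Reduction to the finite case}
The usual approach to such problems replaces tuples by their orbits and solves the resulting finite-domain problem~\cite{BM}. The difficulty is that this problem can be harder than the original one.

\begin{example}\label{ex:cover}
Let $A=\mathbb N\times\{0,1\}\times\{0,1\}$, and join $(i,s,a)$ to $(i',s',a')$ by an edge if $i=i'$, $s\neq s'$, and $a+a'\geq 1$. Let $\gG$ permute the first coordinate and flip the second, independently for each value of the first. For $D=A$ there are two colours, given by the last coordinate. The problem on the orbits is minimum vertex cover. The actual problem is minimum vertex cover in bipartite graphs, which is in P.
\end{example}

To decide when hardness on the orbits is inherited by the template, Mottet and Pinsker introduced smooth approximations~\cite{MP}. Their applications use a Ramsey expansion, a primitivity property of the group, and the absence of algebraicity, followed by arguments specific to the base structure. None of these is available for general $\omega$-categorical structures; for Ramsey expansions, see~\cite{EHN}. Hardness criteria which do apply in general have been derived from definable graphs without loops on the orbits~\cite{BartoPinsker,BBKMP,BKNP} and from promise CSPs~\cite{Mottet}.

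\subsection{Cycles of orbits}
As in~\cite{MP}, we study definable equivalence relations through the partitions that they induce on orbits. We enlarge several such relations at once, as far as their partitions allow. When the partitions are arranged in a cycle, the quotient falls apart into finite components, and hardness can be read off a single component. The simplest outcome does not involve costs.

\begin{theorem}\label{thm:lifting}
Let $\gG$ be an oligomorphic group of automorphisms of a structure $\sA$, and let $R$ be a set of triples of tuples which is pp-definable in $\sA$. Suppose that the triples of $\gG$-orbits occurring in $R$ are precisely
\[(d_1,c_2,c_3),\quad (c_1,d_2,c_3),\quad (c_1,c_2,d_3),\]
where $c_i\neq d_i$ and $c_i$ is pp-definable for each $i$. Then $\sA$ pp-constructs the template of one-in-three satisfiability.
\end{theorem}

One cannot replace one-in-three by an arbitrary NP-hard Boolean relation. For distinct rationals $x,y,z$, the orbits of $(x,y)$, $(y,z)$, and $(z,x)$ form the not-all-equal relation, and yet $\CSP(\mathbb Q;<,\neq)$ is in P.

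\subsection{The dichotomy results}
Let $\sX$ be a satisfiable instance. Its \emph{compatibility graph} $H(\sX)$ has as vertices the pairs $(e,c)$ which belong to some colouring. Two distinct vertices are adjacent if some colouring contains both. The \emph{solution polytope} $P(\sX)$ is the convex hull of the characteristic vectors of the colourings. We write $\sA^+$ for the expansion of $\sA$ by all colours.

\begin{theorem}\label{thm:main}
For every template $(\sA,\gG,D)$, precisely one of the following holds.
\begin{enumerate}
\item For every satisfiable instance $\sX$, the graph $H(\sX)$ is perfect and its maximal cliques are the colourings. The polytope $P(\sX)$ has a semidefinite lift of size linear in the number of cells, and $\MinCost(\sA,\gG,D)$ is polynomial-time Turing equivalent to $\CSP(\sA^+)$.
\item $\MinCost(\sA,\gG,D)$ is NP-hard. Moreover, there is $\delta>0$ such that for infinitely many $N$, the solution polytope of some instance of size at most $N$ has no semidefinite lift of size below $2^{N^\delta}$.
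\end{enumerate}
\end{theorem}

The two cases are separated without any complexity-theoretic assumption. The theorem needs no Ramsey expansion, no classification of reducts, and no passage to cores. It applies even to templates whose CSP is undecidable.

The use of perfect graphs for minimum-cost problems is due to Takhanov~\cite{Takhanov}, who derives perfection from the polymorphisms of a finite template. By Example~\ref{ex:cover}, his theorem cannot simply be applied to the orbits. We argue in the other direction, and turn an odd hole or antihole into a cycle of orbits. No finite-domain dichotomy theorem is used.

\begin{corollary}\label{cor:transfer}
Let $\sB$ be a finitely bounded homogeneous structure such that the CSP of each of its first-order reducts is in P or NP-complete. Then $\MinCost(\sA,\Aut(\sB),D)$ is in P or NP-complete for every first-order reduct $\sA$ of $\sB$ and every relation $D$ of $\sA$.
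\end{corollary}

Thus the Bodirsky--Pinsker conjecture implies its minimum-cost version. The hypothesis of the corollary is known, for example, for $(\mathbb Q;<)$~\cite{BK}, the random graph~\cite{BP}, the universal homogeneous $K_n$-free graphs~\cite{BMPP}, and the random tournament~\cite{MP}.

When the weights see the entire structure of a solution, we can dispense with that hypothesis. Let $\sB$ be finitely bounded and homogeneous, let $k\geq 2$ bound the arities of its relations, and let $\sA$ be a first-order reduct of $\sB$. In the problem $\MinStr_k(\sA,\sB)$, we are given an instance of $\CSP(\sA)$, a threshold, and an integer weight for each pair consisting of a $k$-tuple of distinct variables and an $\Aut(\sB)$-orbit of injective $k$-tuples. We ask for an injective solution whose total weight is at most the threshold. In other words, we look for a cheap member of the age of $\sB$ on the given set of variables, subject to the constraints.

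\begin{theorem}\label{thm:homogeneous}
If $\sB$ is a finitely bounded homogeneous structure without algebraicity and $k\geq 2$ bounds its arities, then $\MinStr_k(\sA,\sB)$ is in P or NP-complete for every first-order reduct $\sA$ of $\sB$.
\end{theorem}

These results do not settle the Bodirsky--Pinsker conjecture, since the first case of Theorem~\ref{thm:main} leaves the complexity of $\CSP(\sA^+)$ open. Neither do they classify valued CSPs with an arbitrary prescribed set of cost functions: our proofs use that every weighting of the colours is allowed.

\subsection{Outline}
Section~\ref{sect:prelims} collects definitions and the results that we quote. In Section~\ref{sect:cycles} we study cycles of orbits and prove Theorem~\ref{thm:lifting}. Theorem~\ref{thm:main} and its corollary are proved in Section~\ref{sect:dichotomy}, and Theorem~\ref{thm:homogeneous} in Section~\ref{sect:homogeneous}.

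\section{Preliminaries}\label{sect:prelims}

\subsection{Model theory}
All structures are at most countable and have a finite relational signature. A permutation group is \emph{oligomorphic} if it has finitely many orbits on $n$-tuples for every $n$. It then has only finitely many invariant relations of each arity. A \emph{first-order reduct} of $\sB$ is a structure on the same domain all of whose relations are definable in $\sB$ without parameters.

We call $\sB$ \emph{homogeneous} if all isomorphisms between its finite substructures are restrictions of automorphisms. It is \emph{finitely bounded} if there is $\ell$ such that a finite structure embeds into $\sB$ as soon as all its substructures with at most $\ell$ elements do. It has \emph{no algebraicity} if, for every finite $F\subseteq B$, the pointwise stabilizer of $F$ in $\Aut(\sB)$ has only infinite orbits outside $F$.

A \emph{pp-formula} is an existentially quantified conjunction of atomic formulas, including equalities. A \emph{relational clone} is a set of relations closed under pp-definitions. All relational clones below consist of $\gG$-invariant relations. We often treat a tuple as a single object, and so speak of equivalence relations on a relation. A structure $\sA$ \emph{pp-constructs} every structure that is homomorphically equivalent to a structure on some $A^n$ whose relations are pp-definable in $\sA$~\cite{BOP}.

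\subsection{CSPs and costs}
The one-in-three relation is $\{(1,0,0),(0,1,0),(0,0,1)\}$. Its CSP is NP-complete, and it pp-defines every Boolean relation~\cite{Schaefer}.

Fix a template $(\sA,\gG,D)$. A relation is \emph{optimal} if it is empty or of the form
\[\{(h(v_1),\dots,h(v_n))\mid h\text{ is a solution of minimum weight}\}\]
for some satisfiable weighted instance and some of its variables $v_1,\dots,v_n$. We write $\cO$ for the set of optimal relations. For a tuple $x$ and a tuple $e$ of its coordinates, $x_e$ denotes the corresponding subtuple. We call $e$ a \emph{$D$-cell} of a relation $R$ if $x_e\in D$ for all $x\in R$.

\begin{lemma}\label{lem:optimal}
The set $\cO$ is a relational clone containing the relations of $\sA$. If $R\in\cO$ and rational weights are given for the colours of some $D$-cells of $R$, then the set of tuples of minimum weight in $R$ belongs to $\cO$.
\end{lemma}
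\begin{proof}
The relations of $\sA$ and equality are obtained from instances with zero weights. Given a pp-formula over non-empty optimal relations, take a separate weighted instance for each conjunct and identify variables as the formula prescribes, adding the weights of cells which become equal. Every solution of the resulting instance has weight at least the sum of the minima of the parts. Equality holds precisely if the solution is optimal on each part. Hence the formula defines either the empty relation or a projection of the set of optimal solutions.

For the second statement, scale the new weights to integers. In an instance defining $R$, add a $D$-constraint for each of the given cells; this removes no optimal solution. Then multiply the old weights by a sufficiently large integer and add the new ones.
\end{proof}

In particular, restricting a $D$-cell of an optimal relation to a set of colours gives an optimal relation: either the result is empty, or it is obtained by putting weight $1$ on the remaining colours.

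\subsection{Perfect graphs and polytopes}
A \emph{semidefinite lift of size $m$} of a polytope represents it as an affine image of the intersection of an affine space with the cone of positive semidefinite $m\times m$ matrices. If a polytope has such a lift, then so do its faces and its affine images. A graph is \emph{perfect} if in each of its induced subgraphs, the chromatic number equals the clique number. We quote three results.

\begin{itemize}
\item[(F1)] A graph which is not perfect has an induced subgraph that is an odd cycle of length at least $5$ or the complement of such a cycle~\cite{CRST}.
\item[(F2)] In a perfect graph on $N$ vertices, a clique of maximum weight can be found in polynomial time, and the convex hull of the characteristic vectors of the cliques has a semidefinite lift of size $N+1$~\cite[Chapter~9]{GLS}.
\item[(F3)] There is $\varepsilon>0$ such that for all large $n$, the convex hull $\mathrm{COR}_n$ of $\{xx^{\mathsf T}\mid x\in\{0,1\}^n\}$ has no semidefinite lift of size below $2^{n^\varepsilon}$~\cite{LRS}.
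\end{itemize}

\section{Cycles of Orbits}\label{sect:cycles}

Throughout this section, $\gG$ is an oligomorphic group and $\cR$ is a relational clone. We introduce the equivalence relations that we work with in Section~\ref{subsect:uniform}, obtain hardness from two small arrangements of them in Section~\ref{subsect:lifting}, and reduce all cyclic arrangements to these two in Section~\ref{subsect:cyclelemma}. Hardness will take the following form.

\begin{definition}[Gadget]
A \emph{gadget} in $\cR$ consists of non-empty relations $N(z,x)$ and $T(z,x^1,x^2,x^3)$ in $\cR$, whose arguments are tuples, together with a tuple $e$ of coordinates of $x$ and an orbit $c$. Say that $x$ has \emph{value} $1$ if $x_e\in c$, and value $0$ otherwise. For every $z$ such that $N_z:=\{x\mid N(z,x)\}$ is non-empty, we require that
\begin{itemize}
\item $N_z$ contains elements of both values, and
\item for $x^1,x^2,x^3\in N_z$, we have $T(z,x^1,x^2,x^3)$ if and only if exactly one $x^i$ has value $1$.
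\end{itemize}
A template \emph{has a gadget} if there is a gadget in $\cO$ such that $N(z,x)$ implies $x_e\in D$.
\end{definition}

\subsection{Uniform equivalence relations}\label{subsect:uniform}

\begin{definition}[Configuration]
A \emph{configuration} in $\cR$ consists of finitely many non-empty relations $X_i$, $i\in I$, of equal arity, and finitely many tuples of coordinates, called its cells, such that:
\begin{itemize}
\item for each $i$ and each cell $e$, all $x_e$ with $x\in X_i$ lie in a single orbit $p_i(e)$;
\item the maps $p_i$ are pairwise distinct;
\item $X_M:=\bigcup_{i\in M}X_i$ belongs to $\cR$ for every non-empty $M\subseteq I$.
\end{itemize}
It is a \emph{weighted configuration} if $\cR=\cO$ and all its cells are $D$-cells of $X_I$.
\end{definition}

The \emph{support} of a subset of $X_I$ is the set of those $i$ for which it meets $X_i$.

\begin{definition}[Uniformity]
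An equivalence relation $E\in\cR$ on $X_M$ is \emph{uniform} if the supports of its classes form a partition of $M$, and any two classes with the same support are mapped to each other by an element of $\gG$. The partition is the \emph{pattern} of $E$. A partition of $M$ is \emph{admissible} if it is the pattern of a uniform equivalence relation.
\end{definition}

\begin{lemma}\label{lem:uniform}
The following hold in every configuration.
\begin{enumerate}
\item For every cell $e$, the partition of $I$ according to the value $p_i(e)$ is admissible.
\item If $E$ is uniform on $X_M$ and $\emptyset\neq M'\subseteq M$, then the restriction of $E$ to $X_{M'}$ is uniform, and its pattern is the restriction of that of $E$.
\item Let $E$ be uniform on $X_M$ with pattern $\pi$, and let $F$ be uniform on $X_{M'}$ with pattern $\rho$, where $M'\subseteq M$ meets every block of $\pi$. Then the equivalence relation generated by $E\cup F$ is uniform. Its pattern is the finest partition of $M$ which splits no block of $\pi$ or $\rho$.
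\end{enumerate}
\end{lemma}
\begin{proof}
For (1), consider the relation $x_e=y_e$ on $X_I$. Since every $X_i$ is invariant, the class on which $x_e$ equals $a$ meets $X_i$ if and only if $a\in p_i(e)$. Both requirements follow. Item (2) is immediate.

For (3), note that every $E$-class meets $X_{M'}$. Hence $E\circ F\circ E$ is a reflexive and symmetric relation on $X_M$ containing $E$ and $F$. Its powers form an increasing chain of invariant relations, which stabilizes by oligomorphicity. The generated equivalence relation $E'$ therefore belongs to $\cR$.

The support of an $E'$-class contains every block of $\pi$ or $\rho$ that it meets. It is also contained in a block of the stated partition, and so is equal to that block. Finally, two $E'$-classes with equal support contain $E$-classes with equal support. An element of $\gG$ mapping one of these $E$-classes to the other does the same for the $E'$-classes.
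\end{proof}

\subsection{The lifting lemma}\label{subsect:lifting}
A \emph{triangle} in a configuration is a set $\{0,1,2\}$ of indices on which all three partitions into two blocks are admissible. A \emph{square} is a set $\{0,1,2,3\}$ of indices on which $\{\{0,1\},\{2,3\}\}$ and $\{\{1,2\},\{3,0\}\}$ are admissible.

\begin{lemma}[The lifting lemma]\label{lem:lifting}
If a configuration in $\cR$ contains a triangle, then there is a gadget in $\cR$. If a weighted configuration contains a triangle or a square, then the template has a gadget.
\end{lemma}
\begin{proof}
Let $m\in\{3,4\}$ be the number of indices, which we read modulo $m$. For a triangle and $i\in\{0,1,2\}$, let $E_i$ be a uniform equivalence relation whose pattern has the two blocks $\{i\}$ and $\{i+1,i+2\}$. For a square and $i\in\{0,1\}$, let $E_i$ be one with blocks $\{i,i+1\}$ and $\{i+2,i+3\}$. There are finitely many candidates, so we may choose each $E_i$ maximal under inclusion. Lemma~\ref{lem:uniform}(3) then gives:
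\begin{itemize}
\item[$(*)$] If $F$ is uniform on $X_{M'}$, its pattern consists of singletons, and $M'$ meets every block of the pattern of $E_i$, then $F\subseteq E_i$.
\end{itemize}

We claim that all the $E_i$ have the same restriction to each $X_j$. For a triangle and $i\neq j$, the restriction of $E_i$ to $X_i\cup X_j$ is contained in $E_j$ by $(*)$. The same holds with $i$ and $j$ exchanged, so $E_i$ and $E_j$ agree on $X_j$. For a square, $(*)$ shows in the same way that $E_0$ and $E_1$ agree on $X_j\cup X_{j+2}$.

Let $\approx$ be the intersection of the $E_i$, and call its classes \emph{nodes}. Every node lies in a single $X_j$. By the claim, an $E_i$-class with support $\{j\}$ is a node, and an $E_i$-class with support $\{j,j+1\}$ is the union of one node in $X_j$ and one node in $X_{j+1}$. Every pair $\{j,j+1\}$ is a block for exactly one $i$. Sending each node in $X_j$ to the node in $X_{j+1}$ with which it is matched thus defines a permutation $\sigma$ of the nodes, and $\sigma$ commutes with $\gG$.

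The powers of $\sigma$ give invariant relations of a fixed arity, so $\sigma$ has finite order. By uniformity, $\gG$ is transitive on the nodes in $X_0$. Hence all cycles of $\sigma$ have the same length $n$, which is a multiple of $m$.

Given $z\in X_0$, identify $t\in\Z_n$ with the image under $\sigma^t$ of the node of $z$. Call $S\subseteq\Z_n^s$ \emph{definable} if $\cR$ contains the set of all $(z,x^1,\dots,x^s)$ for which the nodes of $x^1,\dots,x^s$ form a tuple of $S$. Definable relations are closed under pp-definitions. The set $\Z_n$ is definable by a long composition of the $E_i$ starting at $z$. So are equality, the equivalence relations induced on $\Z_n$ by the $E_i$, and all unions of residue classes modulo $m$. Each singleton is definable as well: $\{0\}$ is given by $\approx$, and $t+1$ is the only element of its residue class related to $t$ by the appropriate $E_i$.

It suffices to find $a,b\in\Z_n$, distinct modulo $m$, for which
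\begin{equation}\label{eq:oit}
\{(b,a,a),(a,b,a),(a,a,b)\}
\end{equation}
is definable. Indeed, this relation gives $T$, and its projection to one coordinate gives $N$. For $e$ we take a cell at which $p_a$ and $p_b$ differ, and we set $c:=p_b(e)$.

\smallskip
\emph{Suppose that $n=3$.} If $\{u,v\}$ meets both classes of $E_i$ on $\Z_3$, let $r_i^{uv}$ send each element to the member of $\{u,v\}$ in its class. The graph of this map is definable. The maps
\[ r_1^{01}\circ r_2^{12}\circ r_0^{02},\qquad r_1^{01},\qquad r_0^{01}\circ r_2^{02}\]
are the indicator functions of $0$, $1$, and $2$, respectively. Applying them to a common argument defines \eqref{eq:oit} for $a=0$ and $b=1$.

\smallskip
\emph{Suppose that $n=4$.} Then we have a square, and the configuration is weighted. On $\{0,2\}$, the formula
\[\exists y\in\{0,1,3\}\;(E_0(x,y)\wedge E_1(y,x'))\]
defines $\{(0,0),(0,2),(2,0)\}$. Impose this relation on all pairs among three variables. Then maximize the number of variables with value $2$, which Lemma~\ref{lem:optimal} allows since $p_0\neq p_2$. The result is \eqref{eq:oit} for $a=0$ and $b=2$.

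\smallskip
\emph{Suppose that $n\geq 6$.} Write $x\sim y$ if $y-x\in\{-1,0,1\}$. This relation is definable. For a square, it is $(E_0\circ E_1)\cap(E_1\circ E_0)$. For a triangle, it is the intersection of the compositions of $E_0,E_1,E_2$ in all six orders. To see this, note that each of these compositions contains $\sim$, and that if $x\equiv j\pmod 3$, then following $E_j,E_{j+2},E_{j+1}$ in this order from $x$ reaches only $x-1,x,x+1$.

We now use a version of the familiar hardness argument for retraction onto reflexive cycles (cf.~\cite{FH}). Let $W_0:=\{(0,1,\dots,n-1)\}$, and let $W_{s+1}$ consist of those $y$ for which some $x\in W_s$ satisfies
\[y_t\sim x_t,\qquad y_t\sim x_{t+1},\qquad y_t\sim y_{t+1}\qquad\text{for all }t\in\Z_n.\]
If $x$ is a rotation of $(0,1,\dots,n-1)$, the first two conditions say that $y_t\in\{x_t,x_t+1\}$. The third says that $y_t=x_t$ implies $y_{t+1}=x_{t+1}$. So $y$ is either $x$ or the next rotation, and $W_{n-1}$ is the set of all rotations.

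Projecting $W_{n-1}$ defines $y=x+1$. Next, $y-x\in\{0,1\}$ is defined by $y\sim x\wedge y\sim x+1$. Composing the former relation with $n-2$ copies of the latter defines $\neq$. Together with the singletons, this defines the sets $\{0,1\}$ and $\{0,1,2\}$. Let $E$ be the relation among the $E_i$ which has $\{1,2\}$ as a class. Consider the triples in $\{0,1\}^3$ which are coordinatewise $E$-related to a triple of distinct elements of $\{0,1,2\}$. They form the relation \eqref{eq:oit} for $a=1$ and $b=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifting}]
Let $\cR$ consist of the relations pp-definable in $\sA$, and let $X_i$ be the set of triples in $R$ whose $i$-th entry lies in $d_i$. Every non-empty union of the $X_i$ is obtained from $R$ by requiring some entries to lie in the corresponding orbits $c_j$. We thus have a configuration whose cells are the three entries. By Lemma~\ref{lem:uniform}(1) it is a triangle, so $\cR$ contains a gadget.

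On pairs $(z,x)$, consider the ternary relation which holds for $(z,x^1),(z,x^2),(z,x^3)$ if all $x^i$ lie in $N_z$ and $T(z,x^1,x^2,x^3)$. Taking values is a homomorphism to the one-in-three relation. A homomorphism in the other direction is obtained by fixing $z$ and one element of each value in $N_z$.
\end{proof}

\subsection{The cycle lemma}\label{subsect:cyclelemma}
A \emph{cycle} in a configuration is a cyclically ordered set $M$ of at least three indices such that every pair of consecutive indices is a block of some admissible partition of $M$.

\begin{lemma}[The cycle lemma]\label{lem:cycle}
A configuration which contains a cycle contains a triangle or a square.
\end{lemma}
\begin{proof}
We first observe how blocks can be merged. Let $\pi$ and $\rho$ be admissible partitions of a set $M'$. If $\{a,b\}$ and $\{c\}$ are blocks of $\pi$, and $\{b,c\}$ is a block of $\rho$, then $\{a,b,c\}$ is a block of an admissible partition of $M'$. This follows by applying Lemma~\ref{lem:uniform}(3) to $\pi$ and the restriction of $\rho$ to $M'\setminus\{a\}$.

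Now let $M=\{0,\dots,m-1\}$ be a shortest cycle, and let $\pi_t$ be an admissible partition of $M$ with block $\{t,t+1\}$. If $m=3$, then $M$ is a triangle.

Let $m=4$. If $\{2\}$ were a block of $\pi_0$, merging would give the block $\{0,1,2\}$, and by restriction $0,2,3$ would be a cycle. Hence $\pi_0=\{\{0,1\},\{2,3\}\}$. By symmetry $\pi_1=\{\{1,2\},\{3,0\}\}$, and $M$ is a square.

Finally, suppose that $m\geq 5$. The block of $\pi_0$ containing $2$ is a subset of $\{2,3\}$: otherwise, for its largest element $j\geq 4$, the sequence $0,1,2,j,j+1,\dots,m-1$ would be a shorter cycle. By symmetry, the block of $\pi_3$ containing $2$ is a subset of $\{1,2\}$. We can therefore merge the restrictions of $\pi_0$ and $\pi_1$ to $M\setminus\{3\}$, obtaining the block $\{0,1,2\}$. Likewise, the restrictions of $\pi_3$ and $\pi_2$ to $M\setminus\{1\}$ yield the block $\{2,3,4\}$. On $M\setminus\{1,3\}$, both $\{0,2\}$ and $\{2,4\}$ are then blocks of admissible partitions. Thus $0,2,4,5,\dots,m-1$ is a cycle of length $m-2\geq 3$, a contradiction.
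\end{proof}

\section{The Dichotomy}\label{sect:dichotomy}

Fix a template $(\sA,\gG,D)$. We are going to show that the second case of Theorem~\ref{thm:main} applies if the template has a gadget, and that the first applies otherwise. In the absence of a gadget, triangles are excluded, and it follows that all cliques of a compatibility graph extend to colourings. The exclusion of arbitrary cycles then gives perfection.

\subsection{From pairs to solutions}

\begin{lemma}\label{lem:pairs}
Suppose that the template has no gadget. Let $R\in\cO$ be non-empty, let $e_1,\dots,e_n$ be $D$-cells of $R$, and let $c_1,\dots,c_n$ be colours. Assume that for all $i,j$, not necessarily distinct, some $x\in R$ satisfies $x_{e_i}\in c_i$ and $x_{e_j}\in c_j$. Then some $x\in R$ satisfies $x_{e_i}\in c_i$ for all $i$.
\end{lemma}
\begin{proof}
Take a counterexample with $n$ minimal, so that $n\geq 3$. For $i\in\{1,2,3\}$, some tuple of $R$ satisfies all requirements except the $i$-th. Let $d_i\neq c_i$ be its colour at $e_i$. Restrict $e_i$ to $\{c_i,d_i\}$ for $i\leq 3$, and to $c_i$ for $i>3$. In the resulting relation, minimize the number of $i\leq 3$ for which $e_i$ has colour $d_i$. The minimum is $1$, and it is attained in all three ways.

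Let $X_i$ consist of the minimizers with colour $d_i$ at $e_i$. By Lemma~\ref{lem:optimal}, these three sets form a weighted configuration with cells $e_1,e_2,e_3$. It is a triangle by Lemma~\ref{lem:uniform}(1), contradicting Lemma~\ref{lem:lifting}.
\end{proof}

\subsection{From holes to cycles}

\begin{proposition}\label{prop:perfect}
Suppose that the template has no gadget, and let $\sX$ be satisfiable. Then the maximal cliques of $H(\sX)$ are precisely the colourings, and $H(\sX)$ is perfect.
\end{proposition}
\begin{proof}
The set of solutions of $\sX$ is an optimal relation, so by Lemma~\ref{lem:pairs} every clique is contained in a colouring. Colourings are cliques, and they all have the same size. This proves the first statement.

Suppose that $H(\sX)$ is not perfect. By (F1), some set $U$ of $n\geq 5$ vertices, with $n$ odd, induces a cycle or the complement of a cycle. Put $q:=2$ in the first case and $q:=(n-1)/2$ in the second. We can identify $U$ with $\Z_n$ so that the largest cliques in $U$ are exactly the intervals
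\[K_j:=\{j,j+1,\dots,j+q-1\},\qquad j\in\Z_n.\]
In the second case, this is achieved by traversing the complementary cycle in steps of two.

The incidence matrix of these intervals is a circulant with eigenvalues $1+\zeta+\dots+\zeta^{q-1}$, where $\zeta^n=1$. As $q$ and $n$ are coprime, it is invertible. Consequently, rational weights on $U$ can give the sets $K_j$ any prescribed total weights.

Let $R\in\cO$ be the set of solutions whose colouring has as many elements in $U$ as possible. Each such colouring intersects $U$ in one of the $K_j$, and by the first statement every $K_j$ occurs. Choose weights $w$ under which distinct colourings have distinct total weights, for instance distinct powers of two. Among the colourings which intersect $U$ in $K_j$, let $p_j$ be the one of least weight, and let $X_j$ be the set of solutions with this colouring.

Let $M\subseteq\Z_n$ be non-empty. Choose weights $u$ supported on $U$ such that $u(K_j)+w(p_j)$ equals $0$ for $j\in M$, and equals $1$ otherwise. The tuples of $R$ minimizing $u+w$ are precisely those of $X_M$. Hence the $X_j$, together with the cells of $\sX$, form a weighted configuration.

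A vertex $(e,c)\in U$ belongs to $p_j$ if and only if it belongs to $K_j$. The set of such $j$ is an interval of length $q$, and all intervals of this length arise. By Lemma~\ref{lem:uniform}(1), every interval of length $q$ is therefore a block of an admissible partition of $\Z_n$. If $q=2$, then $\Z_n$ is a cycle. Otherwise $q\geq 3$ and $n=2q+1$, and the intervals
\[ [0,q-1],\qquad [1,q],\qquad [q,2q-1],\qquad [q+2,2q+1]\]
intersect $\{0,1,q,q+2\}$ in $\{0,1\}$, $\{1,q\}$, $\{q,q+2\}$, and $\{q+2,0\}$. So $0,1,q,q+2$ is a cycle. In both cases, Lemmas~\ref{lem:cycle} and~\ref{lem:lifting} give a gadget, a contradiction.
\end{proof}

\subsection{Complexity and lifts}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that the template has no gadget, so that Proposition~\ref{prop:perfect} applies. The polytope $P(\sX)$ is the face of the clique polytope of $H(\sX)$ on which the sum of all coordinates is maximal. The number of vertices of $H(\sX)$ is linear in the number of cells, so (F2) gives the required lift.

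With an oracle for $\CSP(\sA^+)$, we can test whether $\sX$ is satisfiable. We can also compute $H(\sX)$, by prescribing the colours of at most two cells in each query. Given weights $w$, choose an integer $C$ larger than all of them, and use (F2) to find a clique of maximum weight with respect to $C-w$. These weights are positive, so the clique is maximal and hence a colouring. All colourings have equal size, so it is a cheapest one.

Conversely, $\CSP(\sA^+)$ reduces to $\MinCost(\sA,\gG,D)$ with threshold $0$. A constraint prescribing a colour is replaced by a $D$-constraint, and $1$ is added to the weight of every other colour at that cell. Thus (1) holds.

Now suppose that the template has a gadget. For an instance $\Phi$ of one-in-three satisfiability, consider the formula
\[\bigwedge_{v}N(z,x^v)\;\wedge\bigwedge_{(u,v,w)}T(z,x^u,x^v,x^w),\]
where the conjunctions range over the variables and the constraints of $\Phi$. Glue fixed weighted instances for $N$ and $T$ as in Lemma~\ref{lem:optimal}, and add a $D$-constraint on each $x^v_e$. The resulting instance $\sX_\Phi$ has size linear in that of $\Phi$. Let $t$ be the sum of the minima of its parts. Every solution has weight at least $t$, and the values of the $x^v$ in solutions of weight $t$ are exactly the satisfying assignments of $\Phi$. This proves NP-hardness.

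If $\Phi$ is satisfiable, then the colourings of weight $t$ span a face of $P(\sX_\Phi)$. Its projection to the coordinates $(x^v_e,c)$ is the convex hull of the satisfying assignments. Choose $\Phi$ of size $O(n^2)$ expressing $y_{ij}=y_iy_j$ for all $i,j\leq n$, with auxiliary variables. Then $\mathrm{COR}_n$ is a projection of a face of $P(\sX_\Phi)$, and (F3) gives (2).

The two cases exclude each other by their statements about lifts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
The problem is in NP, since one can guess which variables are identified and which substructure of $\sB$ they induce. In the second case of Theorem~\ref{thm:main}, it is therefore NP-complete. In the first case, note that $\sA^+$ is a first-order reduct of $\sB$. If its CSP is in P, then so is the minimum-cost problem. If its CSP is NP-complete, then so is the minimum-cost problem, by the reduction given above.
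\end{proof}

\section{Finitely Bounded Homogeneous Structures}\label{sect:homogeneous}

Let $\sA$, $\sB$, and $k$ be as in Theorem~\ref{thm:homogeneous}, and put $\gG:=\Aut(\sB)$. We first express $\MinStr_k(\sA,\sB)$ as a minimum-cost problem. We then show that local consistency can replace the oracle in Theorem~\ref{thm:main}.

Let $D$ be the set of injective $k$-tuples over $B$. For each relation of $\sA$ and each way of identifying some of its arguments, consider the set of injective tuples in the resulting relation. Let $\sA'$ be the structure having these sets and $D$ as its relations.

\begin{lemma}\label{lem:injective}
The problems $\MinStr_k(\sA,\sB)$ and $\MinCost(\sA',\gG,D)$ reduce to each other in polynomial time. Moreover, every satisfiable instance of $\CSP((\sA')^+)$ has an injective solution.
\end{lemma}
\begin{proof}
Let $h$ be a solution of an instance of $\CSP((\sA')^+)$ with variable set $V$, and suppose that $v$ shares its value with another variable. All relations consist of injective tuples, so no constraint contains $v$ together with another variable of value $h(v)$. Since $\sB$ has no algebraicity, some automorphism fixes $h(V)\setminus\{h(v)\}$ pointwise and sends $h(v)$ outside $h(V)$. Giving $v$ this new value does not change the orbit of any constrained tuple. By repetition, we obtain an injective solution with the same colouring.

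We may thus restrict $\MinCost(\sA',\gG,D)$ to injective solutions, and reject instances in which a constraint repeats a variable. The two problems then differ only in the way their constraints are written.
\end{proof}

The next argument follows the classical proof that local consistency implies global consistency in the presence of a majority polymorphism~\cite{FV}. Here Lemma~\ref{lem:pairs} takes the place of that polymorphism.

\begin{lemma}\label{lem:consistency}
If $(\sA',\gG,D)$ has no gadget, then $\CSP((\sA')^+)$ is in P.
\end{lemma}
\begin{proof}
Let $L$ be at least $3k$, at least the number $\ell$ witnessing finite boundedness, and at least every arity of $\sA'$. Instances with fewer than $L$ variables are solved by inspection, so let the variable set $V$ have at least $L$ elements.

For each non-empty $S\subseteq V$ with $|S|\leq L$, let $R_S$ initially be the set of injective maps $S\to B$ satisfying all constraints within $S$. For $S'\subseteq S$, repeatedly remove from $R_S$ the maps whose restriction is not in $R_{S'}$, and from $R_{S'}$ those with no extension in $R_S$. Each $R_S$ is a union of a bounded number of orbits, so the process ends in polynomial time. All $R_S$ are pp-definable in $(\sA')^+$, because $\neq$ is a projection of $D$. In particular, they belong to $\cO$. If one of them is empty, there is no injective solution, and hence none at all by Lemma~\ref{lem:injective}. We show that otherwise there is a solution.

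Fix an enumeration of each $k$-element subset of $V$, and call these subsets cells. An assignment of colours to some of the cells is \emph{good} if for any coloured cells $e,e'$, possibly equal, some element of $R_{e\cup e'}$ gives both their assigned colours.

We claim that a good assignment on $e_1,\dots,e_n$ extends to any further cell $e$. For each $i$, let $e_i'$ be a copy of $e_i$ in which the variables outside $e$ are replaced by new ones, separately for each $i$. Let $R\in\cO$ be defined by imposing $R_e$ on $e$ and $R_{e\cup e_i}$ on $e\cup e_i'$ for all $i$. This relation is non-empty, since every element of $R_e$ extends to each $R_{e\cup e_i}$.

Given $i$ and $j$, take an element of $R_{e_i\cup e_j}$ with the assigned colours and extend it to an element of $R_{e\cup e_i\cup e_j}$. Its restriction to $e$ extends to all the remaining copies. Hence some tuple of $R$ has the assigned colours at $e_i'$ and $e_j'$. By Lemma~\ref{lem:pairs}, some tuple of $R$ has the assigned colours at all the $e_i'$. Its colour at $e$ gives a good extension, proving the claim.

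We obtain a good assignment on all cells. For every $S$ of size $L$, Lemma~\ref{lem:pairs} provides $h_S\in R_S$ which gives all cells in $S$ their assigned colours. The arities of $\sB$ are at most $k$, and any two cells lie in a common $S$. The colours therefore define a structure on $V$, in the signature of $\sB$, such that each $h_S$ is an embedding of the substructure on $S$. By finite boundedness, the whole structure has an embedding $h$ into $\sB$. By homogeneity, the restriction of $h$ to $S$ lies in the orbit of $h_S$. Hence $h$ satisfies every constraint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homogeneous}]
The problem is in NP by finite boundedness, and by Lemma~\ref{lem:injective} it suffices to consider $\MinCost(\sA',\gG,D)$. If this template has a gadget, the problem is NP-hard by the proof of Theorem~\ref{thm:main}. Otherwise, it reduces to $\CSP((\sA')^+)$, which is in P by Lemma~\ref{lem:consistency}.
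\end{proof}

\begin{thebibliography}{99}

\bibitem{BBKMP} L.~Barto, B.~Bodor, M.~Kozik, A.~Mottet, and M.~Pinsker. Symmetries of graphs and structures that fail to interpret a finite thing. In \emph{Proceedings of LICS}, 2023.

\bibitem{BOP} L.~Barto, J.~Opr\v{s}al, and M.~Pinsker. The wonderland of reflections. \emph{Israel Journal of Mathematics}, 223(1):363--398, 2018.

\bibitem{BartoPinsker} L.~Barto and M.~Pinsker. Topology is irrelevant. \emph{SIAM Journal on Computing}, 49(2):365--393, 2020.

\bibitem{BBS} M.~Bodirsky, \'E.~Bonnet, and \v{Z}.~Semani\v{s}inov\'a. A complexity dichotomy for temporal valued constraint satisfaction problems. arXiv:2409.07285.

\bibitem{BK} M.~Bodirsky and J.~K\'ara. The complexity of temporal constraint satisfaction problems. \emph{Journal of the ACM}, 57(2), 2010.

\bibitem{BMPP} M.~Bodirsky, B.~Martin, M.~Pinsker, and A.~Pongr\'acz. Constraint satisfaction problems for reducts of homogeneous graphs. \emph{SIAM Journal on Computing}, 48(4):1224--1264, 2019.

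\bibitem{BM} M.~Bodirsky and A.~Mottet. Reducts of finitely bounded homogeneous structures, and lifting tractability from finite-domain constraint satisfaction. In \emph{Proceedings of LICS}, pages 623--632, 2016.

\bibitem{BP} M.~Bodirsky and M.~Pinsker. Schaefer's theorem for graphs. \emph{Journal of the ACM}, 62(3), 2015.

\bibitem{BPP} M.~Bodirsky, M.~Pinsker, and A.~Pongr\'acz. Projective clone homomorphisms. \emph{Journal of Symbolic Logic}, 86(1):148--161, 2021.

\bibitem{BSL} M.~Bodirsky, \v{Z}.~Semani\v{s}inov\'a, and C.~Lutz. The complexity of resilience problems via valued constraint satisfaction. arXiv:2309.15654. Conference version in \emph{Proceedings of LICS}, 2024.

\bibitem{BKNP} J.~Brunar, M.~Kozik, T.~Nagy, and M.~Pinsker. The sorrows of a smooth digraph: the first hardness criterion for infinite directed graph-colouring problems. In \emph{Proceedings of LICS}, 2025.

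\bibitem{Bulatov} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proceedings of FOCS}, pages 319--330, 2017.

\bibitem{CRST} M.~Chudnovsky, N.~Robertson, P.~Seymour, and R.~Thomas. The strong perfect graph theorem. \emph{Annals of Mathematics}, 164(1):51--229, 2006.

\bibitem{EHN} D.~Evans, J.~Hubi\v{c}ka, and J.~Ne\v{s}et\v{r}il. Automorphism groups and Ramsey properties of sparse graphs. \emph{Proceedings of the London Mathematical Society}, 119:515--546, 2019.

\bibitem{FH} T.~Feder and P.~Hell. List homomorphisms to reflexive graphs. \emph{Journal of Combinatorial Theory, Series B}, 72(2):236--250, 1998.

\bibitem{FV} T.~Feder and M.~Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM Journal on Computing}, 28(1):57--104, 1998.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

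\bibitem{GHRY} G.~Gutin, P.~Hell, A.~Rafiey, and A.~Yeo. A dichotomy for minimum cost graph homomorphisms. \emph{European Journal of Combinatorics}, 29(4):900--911, 2008.

\bibitem{KKR} V.~Kolmogorov, A.~Krokhin, and M.~Rol\'inek. The complexity of general-valued CSPs. \emph{SIAM Journal on Computing}, 46(3):1087--1110, 2017.

\bibitem{LRS} J.~Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proceedings of STOC}, pages 567--576, 2015.

\bibitem{Mottet} A.~Mottet. Algebraic and algorithmic synergies between promise and infinite-domain CSPs. arXiv:2501.13740.

\bibitem{MP} A.~Mottet and M.~Pinsker. Smooth approximations and CSPs over finitely bounded homogeneous structures. arXiv:2011.03978.

\bibitem{Schaefer} T.~Schaefer. The complexity of satisfiability problems. In \emph{Proceedings of STOC}, pages 216--226, 1978.

\bibitem{Takhanov} R.~Takhanov. A dichotomy theorem for the general minimum cost homomorphism problem. In \emph{Proceedings of STACS}, pages 657--668, 2010.

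\bibitem{TZ} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{Journal of the ACM}, 63(4), 2016.

\bibitem{Zhuk} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{Journal of the ACM}, 67(5), 2020.

\end{thebibliography}
\end{document}
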